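# Limits of the PGA-CCP algorithm for remote estimation in the presence of a reactive jammer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Vasconcelos proposed the PGA-CCP algorithm to compute first-order Nash equilibria of a remote estimation game against a reactive jammer, and left its convergence and rate open. We show that it need not converge, even for a scalar Gaussian source. Let $\sigma^2$ be the source variance, and let the transmission and jamming costs satisfy $d\le c\le\sigma^2$ and $0<d\le\sigma^2/9$. We consider starting points at which the jammer blocks every transmission and the receiver's two symbols lie on opposite sides of the mean, within $2\sigma$ of it. Unless the initial probability of jamming an idle channel equals its equilibrium value, every sufficiently small non-summable step-size sequence fails to converge. For fixed $c$ and $d\to0$, we determine the stability window of a constant step $\lambda$, which is $1/2<\lambda d<2$. Below the window, non-convergence extends to the schedules originally proposed. Inside it, the best local convergence factor is $1-e^{-(1+o(1))c^2/(8d\sigma^2)}$. With an extrapolated ascent step, this factor tends to zero.

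## I. Introduction

A sensor that reports over a wireless link is exposed to denial-of-service attacks. If the attacker jams only when it senses a packet, the attack itself tells the receiver that a transmission took place. The system designer can use this as a binary signal about the measurement. The jammer can respond by sometimes blocking an idle channel.

Zhang and Vasconcelos [1] modeled this interaction as a zero-sum game. They found a saddle point for symmetric unimodal sources when the jammer cannot sense the channel. For a reactive jammer, they proposed alternating projected gradient ascent (PGA) with the convex-concave procedure (CCP). On a Gaussian example this was about six times faster than gradient descent-ascent (GDA). They asked for a convergence proof and a convergence rate.

We show that no general convergence theorem holds, and we determine which local guarantee remains when jamming is cheap. The obstruction comes from the jamming of idle slots. It holds the receiver's two symbols at distance $\sqrt d$ in equilibrium, at a point that is unstable under the CCP step.

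### A. Related literature

The objective function originates in the work of Gupta et al. [3]. The extended version [2] of [1] treats vector Gaussian sources and again reports fast convergence numerically. The descent property of CCP for a fixed objective is due to Yuille and Rangarajan [4]. We know of no convergence analysis of PGA-CCP.

The role of time scales in GDA is well understood. Lin et al. [5] proved nonconvex-concave guarantees when the minimizer is the slow player. Jin et al. [6] and Fiez and Ratliff [7] related local stability to the step-size ratio, and Li et al. [8] found the critical worst-case ratio using quadratic examples. Grimmer et al. [9] studied limit cycles. These works suggest that slow ascent may be unstable, but do not decide whether this happens in the estimation game. Local instability also does not rule out convergence from a distant starting point. Our non-convergence results hold throughout explicit regions, and they account for the projection and for varying step sizes.

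We borrow three ideas. Section IV uses the hysteresis mechanism of relaxation oscillations [10]. Section V views multiplier dynamics as an oscillator, following Platt and Barr [11], and perturbs the energy conserved by alternating GDA in bilinear games [12]. The extrapolated step is that of Popov [13]. Its stabilizing effect on Lagrange multipliers was analyzed by Ramirez and Lacoste-Julien [14].

### B. Contributions

For the Gaussian sources, costs and starting points described in the abstract, we prove the following.

- If the initial idle-jamming probability differs from its equilibrium value, PGA-CCP fails to converge under all sufficiently small non-summable steps, including adaptive ones (Theorem 1).
- For fixed $c$ and small $d$, it fails from every such start with $\hat x_1/\sigma\ge(d/\sigma^2)^{1/4}$, whatever the idle-jamming probability. This holds for all non-summable, non-increasing steps with $\lambda_{k+1}\ge\lambda_k/2$ and $\lambda_0d$ bounded by a constant below $1/2$ (Theorem 2).
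- In the same limit we find the window of locally stable constant steps and the best local rate (Theorem 3). An extrapolated step removes the local slowdown (Proposition 4).

With a constant step, the runs in Theorems 1 and 2 never meet the stopping rule once the tolerance is small enough.

## II. System model

A sensor observes $X\sim\mathcal N(0,\sigma^2)$ and may transmit it at cost $c$. The jammer blocks an idle channel with probability $\alpha$ and a busy channel with probability $\beta$, paying $d$ per attack. The receiver outputs $X$ if the packet arrives, $\hat x_0$ if the channel is idle, and $\hat x_1$ if it is blocked.

The coordinator minimizes, and the jammer maximizes, the mean squared error plus the transmission cost minus the jamming cost. Let $\hat x=(\hat x_0,\hat x_1)$ and $\theta=(\alpha,\beta)$. Optimizing the sensor's decision gives [1]

$$
\mathcal J(\hat x,\theta)=\mathbf E\Big[\min\big\{\beta(X-\hat x_1)^2+c-d\beta,\ \ \alpha(X-\hat x_1)^2+(1-\alpha)(X-\hat x_0)^2-d\alpha\big\}\Big].\tag{1}
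$$

The sensor transmits when the first term is the smaller one. When ties have probability zero, gradients are obtained by differentiating the smaller term.

**Definition 1.** A pair $(\hat x,\theta)$ is an *$\varepsilon$-first-order Nash equilibrium* ($\varepsilon$-FNE) if

$$
\|\nabla_{\hat x}\mathcal J\|_2\le\varepsilon,\qquad \max_{\theta'\in[0,1]^2}\langle\nabla_\theta\mathcal J,\theta'-\theta\rangle\le\varepsilon.\tag{2}
$$

The smallest such $\varepsilon$ is its *residual*. An FNE is a pair with residual zero.

Let $\mathcal A(\theta)=\operatorname{diag}(2(1-\alpha),2(\alpha+\beta))$. The PGA-CCP iteration of [1] can be written as

$$
\begin{aligned}
\theta^{(k+1)}&=\mathcal P_{[0,1]^2}\big(\theta^{(k)}+\lambda_k\nabla_\theta\mathcal J(\hat x^{(k)},\theta^{(k)})\big),\\
\hat x^{(k+1)}&=\mathcal A^\dagger(\theta^{(k+1)})\big(\mathcal A(\theta^{(k+1)})\hat x^{(k)}-\nabla_{\hat x}\mathcal J(\hat x^{(k)},\theta^{(k+1)})\big),
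\end{aligned}\tag{3}
$$

where $\mathcal P$ is the Euclidean projection and $\dagger$ denotes the pseudo-inverse. The algorithm stops when (2) holds.

The substitution $(\hat x,c,d,\lambda_k)\mapsto(\hat x/\sigma,c/\sigma^2,d/\sigma^2,\sigma^2\lambda_k)$ reduces (3) to unit variance. Throughout the paper we assume

$$
\sigma=1,\qquad 0<d\le1/9,\qquad d\le c\le1,\tag{4}
$$

and we write $s=\sqrt d$. We use the coordinates

$$
x=(u,v)=(-\hat x_0,\hat x_1),\qquad\delta=u+v,\qquad\mathbb B=[0,2]\times(0,2].
$$

**Definition 2.** A *run* is the infinite sequence generated by (3), with the stopping rule ignored, from a point with $(u_0,v_0)\in\mathbb B$, $\alpha_0\in[0,1]$ and $\beta_0=1$. We write $x_k=(u_k,v_k)$ and $z_k=(x_k,\alpha_k)$.

Starting points with $\beta_0<1$ are discussed in Remark 3.

Let $f$ be the standard Gaussian density, and define

$$
p(\tau)=\mathbf P(X>\tau),\qquad q=1-p,\qquad m=f/p,\qquad\ell=f/q.
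$$

Then $\ell(\tau)=m(-\tau)$, $m'=m(m-\tau)$, $\ell'=-\ell(\tau+\ell)$, and $\operatorname{Var}(X\mid X>\tau)=1-m'(\tau)$. We use the classical facts that $m$ is convex and $0<m'<1$ [15]. We also use $q(-1)>0.158$ and the following rounded values.

| $\tau$ | $-1$ | $-0.8$ | $0$ | $1$ | $1.3$ | $2$ |
|---|---|---|---|---|---|---|
| $m(\tau)$ | $0.2876$ | $0.3676$ | $0.7979$ | $1.5251$ | $1.7703$ | $2.3732$ |

## III. The signaling equilibrium

Set $\beta=1$, write $\mathcal J(x,\alpha)$ for (1), and let $K(\alpha)=c/(1-\alpha)-d\ge0$. Comparing the two terms in (1) shows that the sensor transmits when $X\ge\tau$, where

$$
\tau=\tau(x,\alpha)=\frac{K(\alpha)}{2\delta}+\frac{v-u}{2}\ \ge-1,\tag{5}
$$

with $\tau=+\infty$ if $\alpha=1$. Below, $f,p,q,m,\ell$ are evaluated at this threshold.

The CCP step is the map $C_\alpha(u,v)=(u^+,v^+)$ given by

$$
u^+=f+pu,\qquad v^+=\frac{v+(1-\alpha)(f-pv)}{1+\alpha}=\frac{(q+\alpha p)v+(1-\alpha)f}{1+\alpha}.\tag{6}
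$$

The derivative used by the jammer is

$$
g(x,\alpha):=\partial_\alpha\mathcal J=2\delta f+q(v^2-u^2-d).\tag{7}
$$

The functions in (6) and (7), and the residual, are continuous and bounded on $\mathbb B\times[0,1]$.

**Proposition 1 (Invariance).** *Let $x\in\mathbb B$, $\alpha\in[0,1]$ and $\beta=1$. Then $C_\alpha(x)\in\mathbb B$, and*

$$
v^+\ge v/13,\qquad (u^+)^2\le10^3\,v^+/c.\tag{8}
$$

*Moreover, $\partial_\beta\mathcal J\ge0$, strictly if $\alpha<1$. Hence every run has $x_k\in\mathbb B$ and $\beta_k=1$ for all $k$.*

*Proof.* For $\alpha=1$ we have $C_1(x)=(0,v/2)$ and $\partial_\beta\mathcal J=0$, so assume $\alpha<1$.

By (5) and (6), $u^+=pu+q\ell\le2$ and $v^+\ge qv/2\ge v/13$. Since $f-pv=\mathbf E[(X-v)\mathbf 1(X>\tau)]$, we also have

$$
v^+\le\frac{\mathbf E\max\{X,v\}}{1+\alpha}.
$$

The numerator increases with $v$. It is below $1.92$ at $v=1.9$ and below $2.01$ at $v=2$. Thus $v^+\le2$ unless $v>1.9$ and $\alpha<0.01$. In that case (5) gives $\tau<1.3$, so $f-pv=p(m-v)<0$ and $v^+\le v$.

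Next, $u^+\le f+2p\le8f$. By (5), $c/(1-\alpha)=\delta(2\tau+u-v)+d\le8\tau+9$, so $v^+\ge cf/(2(8\tau+9))$. Since $(8\tau+9)f(\tau)<6$, the second bound in (8) follows.

Finally,

$$
\partial_\beta\mathcal J=p\,\big[1-m'+(m-v)^2-d\big].
$$

If $\tau\le2$, then $1-m'\ge1-m'(2)>0.114>d$. If $\tau>2$, then $(m-v)^2>0.37^2>d$. ∎

**Proposition 2 (Signaling equilibrium).** *There is exactly one FNE $z^\star=(x^\star,\alpha^\star)$ with $x^\star\in\mathbb B$ and $\beta=1$. Its threshold $\tau^\star$ is the unique solution of*

$$
R(\tau):=\frac{2(s-\ell)(\tau+\ell)}{q}=c.\tag{9}
$$

*It satisfies $\tau^\star>0.8$, $u^\star=\ell$, $v^\star=s-\ell$ and $\alpha^\star=1-v^\star/(qs)\in(0,1)$. The worst-case cost of $x^\star$ over all $\theta$ is $1-d+cp+(v^\star)^2<1$.*

*Proof.* The gradient in $x$ vanishes exactly when $\alpha<1$ and $C_\alpha(x)=x$. With $r=\alpha/(1-\alpha)$, equations (5) and (6) turn this into

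$$
u=\ell,\qquad v=\frac f{p+r},\qquad c(1+r)-d=(\tau+u)^2-(\tau-v)^2=2\delta(\tau+\ell)-\delta^2.\tag{10}
$$

At such a point, (7) becomes

$$
g=q(\delta^2-d).\tag{11}
$$

If $\alpha=0$, then $\delta=\ell+m>m(0)>s$, so $g>0$ and the point is not an FNE. An FNE therefore has $0<\alpha<1$ and $\delta=s$. In that case $1+r=q+f/v=qs/v$, and (10) reduces to (9).

The function $R$ is positive exactly on the half-line where $\ell<s$. This half-line lies in $\tau>0.8$, where $-\ell'<0.43$. There

$$
\Big(\log\frac{\tau+\ell}{q}\Big)'=\frac{1+2\ell'}{\tau+\ell}>0,
$$

so $R$ increases from $0$ to $\infty$ and (9) has one solution. At that solution $v<s<m$, so $r=f/v-p>0$. Reversing the calculation shows that it gives an FNE.

By concavity in $\theta$, the worst case for $x^\star$ is $(\alpha^\star,1)$. With the threshold held at $\tau^\star$, the cost is affine in $\alpha$ with slope $g=0$. Evaluating it at $\alpha=1$ gives $1-d+cp+(s-\ell)^2$. As a function of $\tau$, this expression has derivative $f(R-c)>0$ on $(\tau^\star,\infty)$ and tends to $1$. ∎

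**Remark 1.** At $\hat x=0$, the jammer can force cost $1$ by playing $\theta=(0,1)$. This is the cost of never communicating, so the signaling equilibrium is strictly better.

**Remark 2.** Identity (11) holds for every $\beta$, with $q$ the probability of silence, because it uses only that $\hat x_0$ is the conditional mean given silence. An FNE with $\alpha<1$ and $q>0$ therefore has $|\hat x_1-\hat x_0|\le\sqrt d$. The first row of Table I in [1] meets this bound with equality. The other four rows exceed it, and we do not use them.

The next result reduces the convergence question to the behavior near $z^\star$.

**Proposition 3.** *The following hold for every run.*

1. *If $\sum_k\lambda_k=\infty$ and the run converges, its limit is $z^\star$.*
2. *If the run does not accumulate at $z^\star$, then $x_k\to0$ along any subsequence on which the residual tends to zero.*
3. *If $\lambda_k=\lambda>0$ is constant, then $\inf_kv_k>0$. If, in addition, the run does not accumulate at $z^\star$, its residuals are bounded away from zero.*

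*Proof.* By (6)–(8), there is $\bar v\in(0,m(-1))$ such that, whenever $k\ge1$ and $v_k\le\bar v$,

$$
g(x_k,\alpha_k)\le-d/10,\qquad\text{and}\qquad\alpha_{k+1}=0\ \Rightarrow\ v_{k+1}-v_k=p(m-v_k)>0.\tag{12}
$$

Suppose that $\sum\lambda_k=\infty$ and the run converges. If $v_k\to0$, then (12) makes $\alpha_k$ eventually zero and $v_k$ eventually increasing, which is impossible. The limit is therefore a fixed point of $C_\alpha$ in $\mathbb B$, so $\alpha<1$. Non-summability forces either $g=0$, or $\alpha=0$ and $g<0$. The limit is thus an FNE, which proves part 1.

The residual is continuous and vanishes only at $z^\star$. Under the hypothesis of part 2, compactness gives $v_k\to0$ along the subsequence, and (8) gives $u_k\to0$.

For part 3, let $N=\lceil10/(\lambda d)\rceil$. If $\inf v_k=0$, some $k>N$ has $v_k<v_{k-1}$ and $v_k\le13^{-N}\bar v$. By (8), $v_j\le\bar v$ for $k-N\le j\le k$. Then (12) gives $\alpha_k=0$ and $v_k>v_{k-1}$, a contradiction. The last claim follows from part 2, since a run that hits $z^\star$ stays there. ∎

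## IV. Non-convergence with small step sizes

**Theorem 1.** *Assume (4). For every $\rho>0$ there is $\bar\lambda>0$ such that no run with $|\alpha_0-\alpha^\star|\ge\rho$ and $0\le\lambda_k\le\bar\lambda$ accumulates at $z^\star$. Such a run does not converge if $\sum\lambda_k=\infty$. If its step is a positive constant, it never satisfies (2) when $\varepsilon$ is sufficiently small.*

The proof requires a description of the fixed points of the CCP step. By (10), $K(\alpha^\star)>0$. For $\alpha$ near $\alpha^\star$, the functions $C_\alpha$ and $g$ therefore extend continuously to $\bar{\mathbb B}=[0,2]^2$, with $\tau=\infty$ at the origin.

**Lemma 1.** *(a) The map $C_{\alpha^\star}$ has at most two fixed points in $\bar{\mathbb B}$ other than $x^\star$. Each has a strictly smaller value of $\mathcal J(\cdot,\alpha^\star)$ than $x^\star$.*

*(b) For $\alpha$ near $\alpha^\star$, the map $C_\alpha$ has a unique fixed point $x(\alpha)$ near $x^\star$, and $(\alpha-\alpha^\star)\,g(x(\alpha),\alpha)>0$ if $\alpha\ne\alpha^\star$.*

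*Proof.* Fix $r>0$. Regard $u=\ell$ and $v=f/(p+r)$ as functions of $\tau$, and define

$$
\kappa(\tau,r)=(\tau+u)^2-(\tau-v)^2,\qquad\Psi_K(\tau)=Kp-f\delta=Kp-\frac{(1+r)f^2}{q(p+r)}.
$$

From $u'=-u(\tau+u)$ and $v'=-v(\tau-v)$ we obtain

$$
\partial_\tau\kappa=2\delta\big[1-(\tau+u-v)^2-uv\big],\qquad\Psi_K'=f\,(\kappa-K).
$$

By (10), nonzero fixed points correspond to roots of $\kappa=K(\alpha)$. At such a point,

$$
\mathcal J=1-d\alpha+\alpha v^2+(1-\alpha)\big[u^2-2\delta(f-\tau p)\big]=1-d\alpha+(1-\alpha)\Psi_{K(\alpha)}(\tau).
$$

The last expression also gives the value at the origin, since $\Psi_K(\infty)=0$.

The function $\tau+2\ell$ increases on $[0.8,\infty)$. At the equilibrium we therefore have $\tau+u-v=\tau+2\ell-s>1.2$, and so $\partial_\tau\kappa<0$.

*(a)* We claim that every critical point $\tau_0$ of $\kappa(\cdot,r)$ is a strict local maximum. Put $K_0=\kappa(\tau_0,r)$, use $p\in(0,1)$ as the variable, and define

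$$
H(p)=(1-p)(p+r)\big[\Psi_{K_0}(\tau_0)-\Psi_{K_0}(\tau)\big].
$$

The bracket has derivative $\kappa-K_0$ with respect to $p$. Thus $H$ has a zero of order at least three at $p_0=p(\tau_0)$, and $H'''(p_0)$ has the sign of $\partial_p^2\kappa$ there.

The function $H$ is $(1+r)f^2$ plus a polynomial of degree at most three in $p$, and $H(p)\to0$ as $p\to1$. Three applications of Rolle's theorem give a zero of $H'''$ in $(p_0,1)$. Since $\mathrm df/\mathrm dp=\tau$ and $\mathrm d\tau/\mathrm dp=-1/f$,

$$
H'''(p)=\text{constant}-4(1+r)\,\tau/f(\tau),
$$

which is strictly increasing in $p$. Hence $H'''(p_0)<0$, proving the claim.

It follows that $\kappa(\cdot,r)$ has at most one critical point. Take $\alpha=\alpha^\star$ and $K=K(\alpha^\star)$. Then $\kappa<K$ on $(\tau^\star,\infty)$, so $\Psi_K(\infty)<\Psi_K(\tau^\star)$. There is at most one other root $\tau_1<\tau^\star$. If it exists, then $\kappa>K$ on $(\tau_1,\tau^\star)$, so $\Psi_K(\tau_1)<\Psi_K(\tau^\star)$.

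*(b)* The implicit function theorem, applied to $\kappa(\tau,r)=c(1+r)-d$, gives a unique local branch. Along it, $\partial_r\kappa=-2(\tau-v)v/(p+r)<0$, and so

$$
\frac{\mathrm d\tau}{\mathrm dr}=\frac{c-\partial_r\kappa}{\partial_\tau\kappa}<0.
$$

Differentiating the last identity in (10) gives

$$
c=2\delta(1+\ell')\frac{\mathrm d\tau}{\mathrm dr}+2(\tau-v)\frac{\mathrm d\delta}{\mathrm dr}.
$$

Thus $\delta$ increases strictly with $\alpha$, and (11) completes the proof. ∎

*Proof of Theorem 1.* For $\alpha<1$, the CCP step minimizes a strictly convex quadratic that majorizes $\mathcal J(\cdot,\alpha)$ and agrees with it at the current point [1], [4]. It therefore decreases $\mathcal J(\cdot,\alpha)$ strictly, except at fixed points.

By Lemma 1(a), we can choose $J_0<\mathcal J(x^\star,\alpha^\star)$ larger than the values at all other fixed points. Let

$$
\Omega=\{x\in\bar{\mathbb B}:\mathcal J(x,\alpha^\star)\le J_0\}.
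$$

On the compact set $C_{\alpha^\star}(\Omega)$ we have $\mathcal J(\cdot,\alpha^\star)<J_0$. By compactness, after decreasing $\rho$ we may assume the following for $|\alpha-\alpha^\star|\le\rho$:

- Lemma 1(b) applies and $\alpha<1$;
- $C_\alpha(\Omega)\subset\Omega$;
- $x(\alpha)$ is the only fixed point of $C_\alpha$ with $\mathcal J(\cdot,\alpha^\star)\ge J_0$.

We show that, for small $\bar\lambda$, no run as in the theorem reaches the set $\{x\notin\Omega,\ |\alpha-\alpha^\star|\le\rho/3\}$. This set is a neighborhood of $z^\star$.

Suppose instead that such runs exist along a sequence $\bar\lambda\to0$. In each one, let $n$ be a time at which the set is reached. Let $n_0<n$ be the last earlier time with $|\alpha_{n_0}-\alpha^\star|\ge\rho$. By the invariance of $\Omega$, we have $x_j\notin\Omega$ for $n_0\le j\le n$.

Let $k\ge n_0$ be the first index with $|\alpha_{k+1}-\alpha^\star|\le2\rho/3$. This step moves toward $\alpha^\star$, so

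$$
(\alpha_k-\alpha^\star)\,g(x_k,\alpha_k)<0.
$$

Each step changes $\alpha$ by $O(\bar\lambda)$, so both $k-n_0$ and $n-k$ tend to infinity.

Shift time so that $k=0$, and pass to a diagonal subsequence. In the limit we obtain a value $\alpha$ with $|\alpha-\alpha^\star|=2\rho/3$ and an orbit $(\bar x_j)_{j\in\mathbb Z}$ of $C_\alpha$ such that

$$
\mathcal J(\bar x_j,\alpha^\star)\ge J_0\ \text{ for all }j,\qquad(\alpha-\alpha^\star)\,g(\bar x_0,\alpha)\le0.
$$

By strict descent, every limit point of this orbit as $j\to\pm\infty$ is a fixed point, and hence equals $x(\alpha)$. The monotone sequence $\mathcal J(\bar x_j,\alpha)$ has the same limit at both ends, so it is constant. Therefore $\bar x_0=x(\alpha)$, contradicting Lemma 1(b).

The remaining statements follow from Proposition 3. ∎

**Example 1.** Take the costs $c=d=1$ used in [1], and let $\sigma^2=9$. In the original units, (9) gives $\hat x^\star\approx(-0.89,0.11)$ and $\theta^\star\approx(0.87,1)$. The worst-case cost is approximately $8.18$. For comparison, $\hat x=0$ guarantees $9$, and no design guarantees less than $\sigma^2-d=8$. The runs in Theorem 1 stay away from this equilibrium. By Proposition 3, if such a run stops at a very small tolerance, its output is close to $\hat x=0$.

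## V. The critical step size

We now fix $c\in(0,1]$ and let $d\to0$. Equation (9) gives $\tau^\star\ge c/(3s)$ for small $s$. Hence $\ell(\tau^\star)$ and $p(\tau^\star)$ are smaller than every power of $s$. Applying (9) again shows that the same is true of $\tau^\star-c/(2s)$. Define

$$
h=\frac{f(\tau^\star)}s,\qquad\omega=(\tau^\star)^2h\sim\frac{c^2}{4\sqrt{2\pi}\,d^{3/2}}\,e^{-c^2/(8d)}.\tag{13}
$$

Then $h=o(\omega)$, $p(\tau^\star)=o(h)$, $u^\star/s\sim h$ and $\alpha^\star\sim h$.

### A. Non-convergence below the critical step

**Theorem 2.** *Fix $c\in(0,1]$ and $0<\bar\Lambda<1/2$. There is $d_0>0$ such that the following holds for $d<d_0$. Suppose that*

$$
\lambda_k/2\le\lambda_{k+1}\le\lambda_k\le\bar\Lambda/d\ \text{ for all }k,\qquad\sum_k\lambda_k=\infty.\tag{14}
$$

*Then no run with $v_0\ge d^{1/4}$ converges. If the step is constant, such a run does not accumulate at $z^\star$, and it never satisfies (2) when $\varepsilon$ is sufficiently small.*

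We use the scaled quantities $U=u/s$, $V=v/s$, $G=g/d$ and $\Lambda_k=\lambda_kd$. Write

$$
(\eta_k,\xi_k,a_k)=(U_k-U^\star,\ V_k-V^\star,\ \alpha_k-\alpha^\star),\qquad\Delta_k=\max\{|\eta_k|,|\xi_k|,|a_k|\}.
$$

All $O(\cdot)$ and $o(\cdot)$ estimates are uniform over runs, times and schedules satisfying (14).

Differentiating (5)–(7) gives

$$
\begin{aligned}
\mathrm d\tau&=-\frac{(\tau+u)\,\mathrm dU+(\tau-v)\,\mathrm dV}{U+V}+\frac{c\,\mathrm d\alpha}{2\delta(1-\alpha)^2},\\
\mathrm dU^+&=p\,\mathrm dU-(f/s)(\tau+u)\,\mathrm d\tau,\\
(1+\alpha)\,\mathrm dV^+&=(q+\alpha p)\,\mathrm dV-(V^++f/s-pV)\,\mathrm d\alpha-(1-\alpha)(f/s)(\tau-v)\,\mathrm d\tau,\\
\mathrm dG&=2(f/s-qU)\,\mathrm dU+2(f/s+qV)\,\mathrm dV-\frac{cf}{(1-\alpha)s^2}\,\mathrm d\tau.
\end{aligned}
$$

Within scaled distance $O(h)$ of $z^\star$, we have $\tau=\tau^\star(1+O(h))$, and hence $f/s\sim h$. With $\vartheta=\mathrm dU+\mathrm dV-\mathrm d\alpha$, these formulas become

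$$
\mathrm dU^+=\omega\vartheta,\qquad\mathrm dV^+=\mathrm dV-\mathrm d\alpha+\omega\vartheta,\qquad\mathrm dG=2\,\mathrm dV+2\omega\vartheta,\tag{15}
$$

up to an error $o(\omega)$ in each coefficient.

The first lemma shows that a run cannot jump to $z^\star$ from far away.

**Lemma 2.** *Assume (14). If $n\ge6$ and $\Delta_n\le h/2$, then $\Delta_k=O(h)$ and $\eta_k=o(h)$ for $k=n-2,n-1,n$.*

*Proof.* For $n-5\le k\le n$, the bounds (8) give $V_k=O(1)$ and $u_k=O(\sqrt s)$. By (5), $\tau(x_k,\alpha)$ is at least a constant multiple of $s^{-1/2}$ for every $\alpha$. At all these thresholds, $f/s$, $p$ and $pU_k$ are $O(s^{10})$. In particular, $U_k=O(s^{10})$ for $n-4\le k\le n$.

For $n-4\le k<n$, equations (6) and (7) and the non-expansiveness of the projection now give

$$
V_k=(1+\alpha_{k+1})V_{k+1}+O(\epsilon),\qquad|\alpha_k-\alpha_{k+1}|\le|V_k^2-1|+O(\epsilon),\tag{16}
$$

with $\epsilon=s^{10}$. Backward induction from $n$ shows that $V_k-1$ and $\alpha_k$ are $O(s^{10})$ for these indices.

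Every threshold used in these four steps is therefore $\tau^\star+O(s^9)$. At such a threshold, $f/s\sim h$ and $p=o(h)$. Thus $U_k\sim h$ for $n-3\le k\le n$, and (16) holds with $\epsilon=h$ for $n-3\le k<n$. A second backward induction completes the proof. ∎

The second lemma shows that a run which stays near $z^\star$ forever was already near it one step earlier.

**Lemma 3.** *Assume (14), and let $d$ be sufficiently small. If $n\ge6$ and $\Delta_k\le h/2$ for all $k\ge n$, then $\Delta_{n-1}\le h/4$.*

*Proof.* Let $y_k=\xi_k-\xi_{k-1}$ and $w_k=\eta_k-\eta_{k-1}$. Fix $k\ge n-1$. We omit the subscript $k$ when there is no ambiguity.

*Step 1: the increments.* Since $\alpha^\star\sim h$, we have $0<\alpha_{k+1}<1$, so the projection is inactive in this update of $\alpha$. By Lemma 2, we may integrate (15) along all the segments used below.

Comparing $x_k=C_{\alpha_k}(x_{k-1})$ with $x^\star=C_{\alpha^\star}(x^\star)$ gives $|\eta|+|a+y|=O(\omega)(|\eta-w|+|\xi-y|+|a|)$. Hence

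$$
|\eta|+|a+y|=O(\omega)(|\xi|+|y|+|w|).\tag{17}
$$

Since $G$ vanishes at $z^\star$, it follows that

$$
a_{k+1}-a_k=\Lambda\big[2(1+\omega)\xi+2\omega y+o(\omega)(|\xi|+|y|+|w|)\big].
$$

Comparing two consecutive CCP steps now yields

$$
\begin{aligned}
y_{k+1}&=\big(1+\omega(1-2\Lambda)\big)y-2\Lambda(1+2\omega)\xi+O(\omega)|w|+o(\omega)(|y|+\Lambda|\xi|),\\
w_{k+1}&=O(\omega)(|w|+|y|+\Lambda|\xi|).
\end{aligned}\tag{18}
$$

The first line describes an oscillator whose damping is negative when $\Lambda<1/2$.

Put $\nu=1-2\bar\Lambda$ and $L_k=\Lambda_k(2+3\omega+2\omega\Lambda_k)$. For small $d$, (14) gives $L_k/3\le L_{k+1}\le L_k\le1$. With $D=y_{k+1}-y_k$ and $T=y_{k+1}+y_k$, the first line of (18) can be rewritten as

$$
D=\tfrac12\omega(1-2\Lambda)T-L\xi+e,\qquad e=O(\omega)|w|+o(\omega)(|y|+L|\xi|).\tag{19}
$$

*Step 2: an increasing energy.* Define

$$
P_k=\tfrac12(\xi_k^2-\xi_{k-1}^2),\qquad E_k=\frac{y_k^2-w_k^2}{L_k}+\xi_k\xi_{k-1}-\nu\omega P_k.
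$$

Let $S=T/\sqrt L$, $Z=\sqrt L\,\xi$, $W=w/\sqrt L$ and $M^2=S^2+Z^2+W^2$. From $2y=T-D$, (18) and (19),

$$
y=O(\sqrt L\,M),\qquad D=\sqrt L\,\big(-Z+O(\omega)M\big),\qquad w_{k+1}=O(\omega\sqrt L\,M).
$$

The bounds on $L_{k+1}$ give

$$
E_{k+1}-E_k\ge T\Big(\frac DL+\xi\Big)-\nu\omega(P_{k+1}-P_k)+W^2-\frac{3w_{k+1}^2}L.
$$

By (19), the first term is at least $\frac12\nu\omega S^2-O(\omega)|SW|-o(\omega)M^2$. For the second term,

$$
P_{k+1}-P_k=\xi D+\tfrac14(T^2+D^2)\le\tfrac14S^2-\tfrac34Z^2+O(\omega)M^2.
$$

Using $O(\omega)|SW|\le W^2/4+O(\omega^2)S^2$, we conclude that, for small $d$,

$$
E_{k+1}-E_k\ge\frac{\nu\omega}8M^2\ge\gamma\,\omega\Big(\frac{y_k^2}{L_k}+L_k\xi_k^2\Big)\tag{20}
$$

with a constant $\gamma>0$. Expanding $E_k$ and using $|\xi y|\le\frac12(\xi^2+y^2/L)$ also gives

$$
\frac13\Big(\frac{y_k^2}{L_k}+\xi_k^2\Big)\le E_k+\frac{w_k^2}{L_k}\le2\Big(\frac{y_k^2}{L_k}+\xi_k^2\Big).\tag{21}
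$$

*Step 3: the energy is never positive.* Suppose that $E_j>0$ for some $j\ge n-1$. By (20) and (21), $E_{k+1}\ge(1+\gamma\omega L_k/2)E_k$ for $k\ge j$. Since $\sum L_k=\infty$, we get $E_k\to\infty$.

The sequence $\xi_k$ is bounded, so (21) gives $y_k^2/L_k\ge E_k/4$ for large $k$. By (20), $E_k$ then grows geometrically. Since $y_k$ is bounded, $L_k\le4y_k^2/E_k$ is summable, a contradiction.

*Step 4: conclusion.* Now (21) gives $y_k^2+L_k\xi_k^2\le3w_k^2$ for all $k\ge n-1$. By (18), $|w_{k+1}|\le|w_k|/2$. Therefore

$$
\sum_{k\ge n-1}|y_k|=O(|w_{n-1}|),\qquad\sum_{k\ge n-1}L_k\xi_k^2<\infty.
$$

The first bound shows that $\xi_k$ converges, and the second shows that its limit is zero. Hence $\xi_{n-1}=O(|w_{n-1}|)$, and (17) gives $\Delta_{n-1}=O(|w_{n-1}|)$. By Lemma 2, $w_{n-1}=o(h)$. ∎

*Proof of Theorem 2.* By (8), $V_k\ge13^{-k}d^{-1/4}$. For small $d$, we therefore have $\Delta_k>h/2$ for $k\le6$.

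If the run converged, its limit would be $z^\star$ by Proposition 3. There would then be a smallest $n\ge7$ with $\Delta_k\le h/2$ for all $k\ge n$. This contradicts Lemma 3.

Now let the step be constant, and suppose that the run accumulates at $z^\star$. The iteration map is continuous and fixes $z^\star$, so the run makes arbitrarily long visits to $\{\Delta\le h/2\}$. Let $n_i\ge7$ be the starting times of visits whose lengths tend to infinity.

By part 3 of Proposition 3, the states $z_{n_i-6}$ have a limit point in $\mathbb B\times[0,1]$. The run started at that point has $\Delta_5\ge h/2$ and $\Delta_k\le h/2$ for all $k\ge6$. This again contradicts Lemma 3. Proposition 3 gives the statement about (2). ∎

**Example 2.** Let $\sigma=c=1$. The two schedules of [1], $\lambda_k=0.1$ and $\lambda_k=0.1/\sqrt{k+1}$, satisfy (14) with $\bar\Lambda=1/4$. For all sufficiently small $d$, neither converges from $\hat x^{(0)}=(-1,1)$ and $\theta^{(0)}=(\alpha_0,1)$, for any $\alpha_0$.

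**Remark 3.** The failure is not confined to the face $\beta_0=1$. If $x_0\in\mathbb B$, $\alpha_0<1$ and $\lambda_0>0$, then Proposition 1 and continuity show that the first step sets $\beta_1=1$ from all points near $(x_0,\alpha_0,1)$. The theorems can then be applied from time one. The failing starting points thus have non-empty interior in $\mathbb R^2\times[0,1]^2$.

More can be said if $\lambda_0d$ stays bounded below as $d\to0$. For fixed $x_0\in\mathbb B$ and $\beta_0<1$, the sensor transmits whenever $|X|$ exceeds a bound independent of $d$. Hence $\partial_\beta\mathcal J$ is bounded away from zero and $\beta_1=1$ for small $d$. In this case Theorem 2 covers every fixed start in $\mathbb B\times[0,1]^2$, with $d_0$ depending on the start.

### B. Convergence rate

For a constant step $\lambda$, let $\operatorname{sr}(\lambda)$ be the spectral radius of the Jacobian of $z_k\mapsto z_{k+1}$ at $z^\star$. If $\operatorname{sr}(\lambda)<1$, the iteration converges locally with this asymptotic factor. If $\operatorname{sr}(\lambda)>1$, the equilibrium is unstable.

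**Theorem 3.** *Fix $c\in(0,1]$ and let $d\to0$. For fixed $\Lambda\in(0,2)$,*

$$
\operatorname{sr}(\Lambda/d)=1+\big(\tfrac12-\Lambda+o(1)\big)\,\omega.
$$

*For fixed $\Lambda>2$, we have $\operatorname{sr}(\Lambda/d)>1$ when $d$ is small. Moreover,*

$$
\inf_{\lambda>0}\operatorname{sr}(\lambda)=1-(1+o(1))\,\frac{3c^2}{8\sqrt{2\pi}\,d^{3/2}}\,e^{-c^2/(8d)}.
$$

*Proof.* First let $\Lambda=\lambda d\le3$. The estimates below are uniform in this range. By (15), all Jacobian entries in the row and column of $U$ are $O(\omega)$. The $(V,\alpha)$ block is

$$
\begin{bmatrix}1+\omega&-(1+\omega)\\0&1\end{bmatrix}
\begin{bmatrix}1&0\\2\Lambda(1+\omega)&1-2\Lambda\omega\end{bmatrix}+o(\omega).
$$

Its determinant is $1+(1-2\Lambda)\omega+o(\omega)$, and its trace is $2-2\Lambda+O(\omega)$.

Let $\chi$ be the characteristic polynomial of this block. Up to $O(\omega^2)$ in each coefficient, the full characteristic polynomial is $(\zeta-b)\chi(\zeta)$, where $b=O(\omega)$. Since $\chi(0)\to1$, there is a simple real eigenvalue $b+O(\omega^2)$. Dividing it out shows that the other two satisfy

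$$
\zeta_1\zeta_2=1+(1-2\Lambda)\omega+o(\omega),\qquad\zeta_1+\zeta_2=2-2\Lambda+O(\omega).
$$

For fixed $\Lambda\in(0,2)$ they are complex conjugates, which proves the first formula.

If $\operatorname{sr}(\lambda)\le1$, the sum forces $\Lambda\le2+O(\omega)$. The product then gives $\operatorname{sr}(\lambda)\ge1-(\frac32+o(1))\omega$. For $\Lambda>3$, the full trace is $2-2\Lambda+O(\omega\Lambda)<-3$, so $\operatorname{sr}(\lambda)>1$. Letting $\Lambda\uparrow2$ in the first formula and using (13) completes the proof. ∎

Thus $1/(2d)$ is asymptotically the smallest locally stable constant step. Even the best constant step needs $(\frac23+o(1))/\omega$ iterations for each asymptotic reduction of the error by a factor of $e$. The next result shows that a different ascent rule avoids this local slowdown.

**Proposition 4.** *In (3), take $\lambda_k=1/(2d)$ and replace the ascent direction by*

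$$
2\nabla_\theta\mathcal J(\hat x^{(k)},\theta^{(k)})-\nabla_\theta\mathcal J(\hat x^{(k-1)},\theta^{(k-1)}).
$$

*For fixed $c\in(0,1]$ and small $d$, this iteration converges locally to $z^\star$, with an asymptotic factor that tends to zero as $d\to0$.*

*Proof.* Near $z^\star$, the $\beta$-component of the new direction is positive, so $\beta$ remains $1$. Add the state variable $b_k=G(x_{k-1},\alpha_{k-1})/2$. By (15), the Jacobian tends to the linear map

$$
\eta^+=0,\qquad a^+=a+2\xi-b,\qquad\xi^+=b-\xi-a,\qquad b^+=\xi.
$$

After one step, $b-\xi-a=0$. After two steps $\xi=0$, and after three the whole state is zero. The limit is therefore nilpotent, and the claim follows from continuity of the spectral radius. ∎

## VI. Conclusions and future work

The numerical convergence of PGA-CCP reported in [1] cannot be extended to a general theorem. For scalar Gaussian sources satisfying (4), sufficiently small steps miss the signaling equilibrium from an open set of starting points. For fixed transmission cost and sufficiently cheap jamming, the original schedules also fail to converge. In that limit, the window of locally stable constant steps is $1/2<\lambda d<2$, and the best local rate is exponentially slow in $c^2/(d\sigma^2)$.

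Several questions remain. We have not computed the constants $\bar\lambda$ and $d_0$. Our positive results are local, and global convergence of the extrapolated iteration is open. The instance $\sigma=c=d=1$ of [1] lies outside (4), and it would be useful to determine all the costs for which diminishing steps succeed.

## References

[1] X. Zhang and M. M. Vasconcelos, "Robust remote estimation over the collision channel in the presence of an intelligent jammer," arXiv:2204.00148, 2022.

[2] X. Zhang and M. M. Vasconcelos, "Robust one-shot estimation over shared networks in the presence of denial-of-service attacks," arXiv:2302.14689, 2023.

[3] A. Gupta, A. Nayyar, C. Langbort, and T. Başar, "A dynamic transmitter-jammer game with asymmetric information," *IEEE Conference on Decision and Control*, 2012.

[4] A. L. Yuille and A. Rangarajan, "The concave-convex procedure," *Neural Computation*, vol. 15, 2003.

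[5] T. Lin, C. Jin, and M. I. Jordan, "On gradient descent ascent for nonconvex-concave minimax problems," *ICML*, 2020.

[6] C. Jin, P. Netrapalli, and M. I. Jordan, "What is local optimality in nonconvex-nonconcave minimax optimization?" *ICML*, 2020.

[7] T. Fiez and L. Ratliff, "Gradient descent-ascent provably converges to strict local minmax equilibria with a finite timescale separation," arXiv:2009.14820, 2020.

[8] H. Li, F. Farnia, S. Das, and A. Jadbabaie, "On convergence of gradient descent ascent: A tight local analysis," arXiv:2207.00957, 2022.

[9] B. Grimmer, H. Lu, P. Worah, and V. Mirrokni, "Limiting behaviors of nonconvex-nonconcave minimax optimization via continuous-time systems," arXiv:2010.10628, 2020.

[10] B. van der Pol, "On relaxation-oscillations," *Philosophical Magazine*, vol. 2, 1926.

[11] J. C. Platt and A. H. Barr, "Constrained differential optimization," *Neural Information Processing Systems*, 1987.

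[12] J. P. Bailey, G. Gidel, and G. Piliouras, "Finite regret and cycles with fixed step-size via alternating gradient descent-ascent," *COLT*, 2020.

[13] L. D. Popov, "A modification of the Arrow–Hurwicz method for search of saddle points," *Mathematical Notes*, vol. 28, 1980.

[14] J. Ramirez and S. Lacoste-Julien, "Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise," arXiv:2509.22500, 2025.

[15] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Annals of Mathematical Statistics*, vol. 24, 1953.
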